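# Uniqueness of Nash Equilibria in Static Prediction Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner can rely on an equilibrium of its game against an adversary only if no other equilibrium competes with it. Theorem 1 of Brückner and Scheffer (2009) asserts uniqueness for all smooth convex losses of distinct monotonicity. That theorem is false, so it has no proof at full strength. We exhibit two equilibria in a game with one instance, one feature, and logistic losses. We then give a short proof of the amended theorem of Brückner, Kanzow, and Scheffer (2012), in which the product rule for differences replaces the analysis of the Jacobian. For adversaries that treat instances separately, the same rule yields the exact amount of regularization that makes the original assertion true.

## 1 Introduction

Spam senders and other adversaries adapt their data to the classifier that they expect to face. A static prediction game describes this situation by letting a learner pick a linear model while an adversary perturbs the sample. A Nash equilibrium tells the learner what to play, provided that there is only one.

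Brückner and Scheffer [1] state that convexity and *distinct monotonicity* of the losses guarantee uniqueness. Brückner et al. [2] later prove uniqueness under other hypotheses: the losses have equal second derivatives, and the regularization is strong enough. Their proof, the simplest we know of, weights the instances, splits the Jacobian of the pseudo-gradient into several block matrices, and establishes the definiteness of each. Rota Bulò et al. [3] carry the Jacobian method over to randomized games. Guo et al. [4] obtain uniqueness in Bayesian regression games by assuming a strictly monotone pseudo-gradient. This line of work goes back to Rosen [5].

We compare two equilibria directly. Adding their optimality conditions is Rosen's idea, and the instance weights in Section 4 come from [2]. The simplification is to expand the resulting differences exactly, instead of differentiating again. No matrix or eigenvalue appears, and the weights may depend on the two equilibria being compared. This freedom leads to a sharp condition for the losses considered in [1].

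Our account of [2], including its theorem number, is from memory, and none of our proofs relies on it. In view of that article, we claim no priority for noticing that [1] needs repair. We know of no earlier source for Theorems 1, 3, 4, and 5 below.

Section 2 defines the game and derives the optimality conditions. Section 3 refutes the original theorem, and Section 4 proves the amended one. Section 5 gives the sharp condition, which Section 6 evaluates for common losses. Section 7 concludes.

## 2 Modeling the Game

A sample $(\mathbf x_i,y_i)$, $i=1,\dots,n$, is given. The *learner* ($v=+1$) chooses $\mathbf w\in W\subseteq\mathbb R^m$. The *adversary* ($v=-1$) chooses perturbed instances $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_n)\in\mathcal Z\subseteq\mathbb R^{m\times n}$. In the notation of [1], $\mathbf w=\mathbf a_{+1}$ and $\mathbf z_i=\mathbf x_i+\mathbf a_{-1,i}$. The costs are

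$$\theta_{+1}=\sum_{i=1}^n f_i(\mathbf w^{\mathsf T}\mathbf z_i)+\Omega_{+1}(\mathbf w),\qquad \theta_{-1}=\sum_{i=1}^n g_i(\mathbf w^{\mathsf T}\mathbf z_i)+\Omega_{-1}(\mathbf Z),\tag{1}$$

where $f_i=c_{+1,i}\,\ell_{+1}(\cdot,y_i)$ and $g_i=c_{-1,i}\,\ell_{-1}(\cdot,y_i)$ are losses with cost factors $c_{v,i}>0$. In a *Nash equilibrium*, each action minimizes its player's cost given the other action.

We assume the following throughout.

- The sets $W$ and $\mathcal Z$ are nonempty, compact, and convex.
- The losses are convex and differentiable in their first argument.
- The regularizers are continuous and strictly convex.

We fix numbers $\lambda_v\ge0$ such that $\Omega_v-\frac{\lambda_v}2\|\cdot\|^2$ is convex, where the norm is Euclidean. The choice $\lambda_v=0$ is always permitted.

The adversary is *separable* if $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_n$ and $\Omega_{-1}(\mathbf Z)=\sum_i\Omega_{-1,i}(\mathbf z_i)$. Box constraints with an $l_2$-regularizer are an example. The losses have *distinct monotonicity* if, for each label, one is nondecreasing and the other is nonincreasing. In that case $f_i'g_i'\le0$.

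For a pair of actions, write $s_i=\mathbf w^{\mathsf T}\mathbf z_i$, $p_i=f_i'(s_i)$, and $q_i=g_i'(s_i)$. The learner's total loss has gradient $\sum_ip_i\mathbf z_i$ in $\mathbf w$, and the adversary's has gradient $q_i\mathbf w$ in $\mathbf z_i$.

Now consider two pairs of actions. If a quantity takes the values $u$ and $\tilde u$ at these pairs, let $\Delta u=u-\tilde u$ and $\bar u=(u+\tilde u)/2$. Put $d_i=\Delta\mathbf w^{\mathsf T}\Delta\mathbf z_i$. The product rule $\Delta(ab)=\Delta a\,\bar b+\bar a\,\Delta b$ gives

$$L_i:=\Delta(p_i\mathbf z_i)^{\mathsf T}\Delta\mathbf w=\Delta p_i\;\bar{\mathbf z}_i^{\mathsf T}\Delta\mathbf w+\bar p_id_i,\tag{2}$$

$$M_i:=\Delta(q_i\mathbf w)^{\mathsf T}\Delta\mathbf z_i=\Delta q_i\;\bar{\mathbf w}^{\mathsf T}\Delta\mathbf z_i+\bar q_id_i,\tag{3}$$

$$\Delta s_i=\bar{\mathbf z}_i^{\mathsf T}\Delta\mathbf w+\bar{\mathbf w}^{\mathsf T}\Delta\mathbf z_i.\tag{4}$$

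The next lemma collects standard facts about convex games.

**Lemma 1.** *Best responses are unique, and an equilibrium exists. Any two equilibria satisfy*

$$\sum_iL_i\le-\lambda_{+1}\|\Delta\mathbf w\|^2,\qquad\sum_iM_i\le-\lambda_{-1}\|\Delta\mathbf Z\|^2.\tag{5}$$

*If the adversary is separable, they also satisfy*

$$M_i\le-\lambda_{-1}\|\Delta\mathbf z_i\|^2\quad\text{for every }i.\tag{6}$$

*In each inequality, the left side is negative whenever the norm on the right is nonzero.*

*Proof.* Each cost is continuous, and strictly convex in its player's action, so best responses exist and are unique. The joint best-response map has a closed graph in a compact set and is therefore continuous. By Brouwer's theorem, a continuous self-map of a nonempty compact convex set in Euclidean space has a fixed point. Here, a fixed point is an equilibrium.

Let $u$ be a best response of player $v$, and let $\gamma$ be the gradient of that player's total loss at $u$. Compare $u$ with $u+t(b-u)$ for an admissible $b$. The regularizer increases by at most $t(\Omega_v(b)-\Omega_v(u))-\frac{\lambda_v}2t(1-t)\|b-u\|^2$. Dividing the nonnegative change in cost by $t$ and letting $t\downarrow0$ gives

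$$\gamma^{\mathsf T}(b-u)+\Omega_v(b)-\Omega_v(u)\ge\tfrac{\lambda_v}2\|b-u\|^2.$$

The left side is strictly convex in $b$, nonnegative, and zero at $u$. Hence it is positive for $b\ne u$. Apply this at each equilibrium, with $b$ the action at the other one, and add. We obtain $\Delta\gamma^{\mathsf T}\Delta u\le-\lambda_v\|\Delta u\|^2$, with a negative left side if $\Delta u\neq0$. This is Inequality 5. A separable adversary optimizes each $\mathbf z_i$ on its own, and the same argument gives Inequality 6. $\square$

Since best responses are unique, two equilibria coincide as soon as $\Delta\mathbf w=\mathbf 0$.

## 3 Counterexample for Convex Loss Functions

In our notation, the main theorem of [1] makes the following assertion, with all cost factors equal to one.

**Claim** ([1], Theorem 1). *If the action spaces are nonempty, compact, and convex, the regularizers are strictly convex, and the losses are convex, twice differentiable, and of distinct monotonicity, then there is exactly one Nash equilibrium.*

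The Claim already fails for the losses and the type of regularizer used in the experiments of [1].

**Theorem 1.** *There is a game with $m=n=1$, logistic losses, and $l_2$-regularizers that satisfies the hypotheses of the Claim and has two interior equilibria.*

*Proof.* Let $\ell_{\pm1}(s,y)=\log(1+e^{\mp ys})$, and take one instance $x$ with label $1$. The costs are

$$\theta_{+1}=\log(1+e^{-wz})+\tfrac{\lambda_{+1}}2w^2,\qquad\theta_{-1}=\log(1+e^{wz})+\tfrac{\lambda_{-1}}2(z-x)^2.$$

For positive $\lambda_v$ and compact intervals as action spaces, all hypotheses hold. By convexity, an admissible pair is an equilibrium if each player's own derivative vanishes, that is, if

$$\lambda_{+1}w=\frac z{1+e^{wz}},\qquad\lambda_{-1}(x-z)=\frac w{1+e^{-wz}}.\tag{7}$$

Let $h=\log23$, and consider

$$(w,z)=(h,\,1)\qquad\text{and}\qquad(w,z)=(h/13,\,39).$$

The values of $1+e^{wz}$ are $24$ and $1+23^3=24\cdot13\cdot39$. Both pairs therefore satisfy the first condition with $\lambda_{+1}=1/(24h)$.

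The right side of the second condition takes the values $\alpha=\frac{23}{24}h$ and $\beta=\frac{12167}{12168}\cdot\frac h{13}$, where $\alpha>\beta>0$. Both pairs satisfy it with $\lambda_{-1}=(\alpha-\beta)/38$ and $x=39+\beta/\lambda_{-1}$. Both are interior to the action spaces $|w|\le4$ and $|z-x|\le x$. $\square$

The argument in [1] breaks where it applies Rosen's criterion. That criterion requires the *symmetric part* of the Jacobian to be positive definite. The proof instead checks the eigenvalues of the nonsymmetric matrices in its Equations 6 and 8. This does not suffice. For distinct $a,b>0$, the matrix $\left[\begin{smallmatrix}a&a\\b&b\end{smallmatrix}\right]$ has eigenvalues $0$ and $a+b$, yet its quadratic form $(a\xi+b\zeta)(\xi+\zeta)$ takes both signs.

## 4 Solution for Loss Functions of Equal Curvature

We now prove the uniqueness theorem of Brückner et al. ([2], Theorem 8), with regularization parameters absorbed into the regularizers. It needs no monotonicity. Our version also drops the requirement that losses and regularizers be twice differentiable.

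Let $S_i$ be the interval of values that $\mathbf w^{\mathsf T}\mathbf z_i$ takes on $W\times\mathcal Z$. Condition 1 below holds whenever the second derivatives of the losses agree on $S_i$.

**Theorem 2.** *Let $\tau$ satisfy $|\ell'_{+1}(s,y_i)+\ell'_{-1}(s,y_i)|\le2\tau$ for all $i$ and $s\in S_i$. The game has exactly one Nash equilibrium if*

1. *$\ell'_{+1}(\cdot,y_i)-\ell'_{-1}(\cdot,y_i)$ is constant on $S_i$ for every $i$,*
2. *$\lambda_{+1}\lambda_{-1}>\tau^2\sum_ic_{+1,i}\,c_{-1,i}$, and*
3. *$c_{+1,i}=c_{-1,i}$ for all $i$, or the adversary is separable.*

*Proof.* Take two equilibria, and let $r_i=c_{+1,i}/c_{-1,i}$. Condition 1 gives $r_i\Delta q_i=\Delta p_i$, and convexity gives $\Delta p_i\Delta s_i\ge0$. By Equations 2–4,

$$L_i+r_iM_i=\Delta p_i\Delta s_i+(\bar p_i+r_i\bar q_i)\,d_i\ \ge\ -2\tau c_{+1,i}\|\Delta\mathbf w\|\|\Delta\mathbf z_i\|.$$

Sum over $i$, and apply Inequality 5, together with Inequality 6 in the separable case. Completing the square in each $\|\Delta\mathbf z_i\|$ then yields

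$$\begin{aligned}0&\ge\lambda_{+1}\|\Delta\mathbf w\|^2+\sum_i\Big(r_i\lambda_{-1}\|\Delta\mathbf z_i\|^2-2\tau c_{+1,i}\|\Delta\mathbf w\|\|\Delta\mathbf z_i\|\Big)\\&\ge\Big(\lambda_{+1}-\frac{\tau^2}{\lambda_{-1}}\sum_ic_{+1,i}\,c_{-1,i}\Big)\|\Delta\mathbf w\|^2.\end{aligned}$$

By Condition 2, $\Delta\mathbf w=\mathbf 0$. $\square$

## 5 Solution for Loss Functions of Distinct Monotonicity

Equal curvature served only to make $\Delta p_i$ and $r_i\Delta q_i$ agree. For general losses, we get the same effect by multiplying Equation 2 by $\Delta q_i$ and Equation 3 by $\Delta p_i$. Equation 4 and the product rule turn the sum into

$$\Delta q_i\,L_i+\Delta p_i\,M_i=\Delta p_i\,\Delta q_i\,\Delta s_i+\Delta(p_iq_i)\,d_i.\tag{8}$$

The quantity to control is thus the variation of the *product* of the two slopes. Let $\kappa_i$ be the least number $k\ge0$ such that

$$\big(f_i'(s)g_i'(s)-f_i'(t)g_i'(t)\big)^2\le4k\,\big(f_i'(s)-f_i'(t)\big)\big(g_i'(s)-g_i'(t)\big)\quad\text{for all }s,t\in\mathbb R.\tag{9}$$

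Let $\kappa_i=\infty$ if there is no such number.

**Theorem 3.** *Let the losses have distinct monotonicity, and let the adversary be separable. The game has exactly one Nash equilibrium if*

$$\lambda_{+1}\lambda_{-1}\ge\sum_{i=1}^n\kappa_i.\tag{10}$$

*Proof.* Suppose that two equilibria have $\Delta\mathbf w\ne\mathbf 0$. By Lemma 1, the set $I=\{i:L_i<0\}$ is nonempty. Fix $i\in I$ and drop the index. Exchanging the equilibria leaves $L$, $M$, and $d$ unchanged, so we may assume $\Delta s\ge0$. Then $\Delta p,\Delta q\ge0$.

We have $\Delta\mathbf z\ne\mathbf 0$, since otherwise $L=\Delta p\Delta s\ge0$. Hence $M<0$ by Lemma 1. The numbers $\Delta p$ and $\Delta q$ are not both zero, since otherwise $LM=pq\,d^2\le0$ by distinct monotonicity. In particular, $\Delta s>0$. Equation 8 now reads

$$-\Delta(pq)\,d=\Delta q\,|L|+\Delta p\,|M|+\Delta p\,\Delta q\,\Delta s>0.$$

Thus $\Delta(pq)\neq0$, and Inequality 9 forces $\Delta p\Delta q>0$. The inequality of arithmetic and geometric means gives

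$$2\sqrt{\Delta p\,\Delta q\,LM}<|\Delta(pq)|\,|d|\le2\sqrt{\kappa\,\Delta p\,\Delta q}\;\|\Delta\mathbf w\|\|\Delta\mathbf z\|.$$

Since $|M|\ge\lambda_{-1}\|\Delta\mathbf z\|^2$, it follows that $\lambda_{-1}|L|<\kappa\|\Delta\mathbf w\|^2$. Summing over $I$ and using Inequality 5, we obtain

$$\lambda_{+1}\lambda_{-1}\|\Delta\mathbf w\|^2\le\lambda_{-1}\sum_{i\in I}|L_i|<\sum_{i\in I}\kappa_i\,\|\Delta\mathbf w\|^2.$$

This contradicts Inequality 10. $\square$

Instances that the adversary cannot alter, such as non-spam messages, never belong to $I$. They may therefore be omitted from the sum in Inequality 10.

The next theorem shows that the threshold is exact for every choice of losses.

**Theorem 4.** *Fix the functions $f_i,g_i$ and numbers $\lambda_{+1},\lambda_{-1}>0$ that violate Inequality 10. There is a game with these losses, $m=2$, a separable adversary, and quadratic regularizers with Hessians $\lambda_v\mathbf I$ that has at least two equilibria.*

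If nothing is added to its hypotheses, the Claim survives only for degenerate losses.

**Theorem 5.** *Let $\ell_{+1}$ and $\ell_{-1}$ satisfy the hypotheses of the Claim. All games with these losses and unit cost factors have a unique equilibrium if and only if $r\ell'_{+1}+(1-r)\ell'_{-1}$ vanishes identically for some $r\in[0,1]$.*

The appendix proves both results.

## 6 Case Study

We evaluate the threshold for labels $y=\pm1$ and unit cost factors. By Theorems 3 and 4, the last column gives the exact condition under which all games with a separable adversary have a unique equilibrium.

| Losses | $\ell_{\pm1}(s,y)$ | $\kappa_i$ | Condition |
|---|---|---|---|
| Logistic | $\log(1+e^{\mp ys})$ | $1/4$ | $\lambda_{+1}\lambda_{-1}\ge n/4$ |
| Squared hinge | $\max(0,1\mp ys)^2$ | $4$ | $\lambda_{+1}\lambda_{-1}\ge4n$ |
| Exponential | $e^{\mp ys}$ | $0$ | none |

By symmetry, it suffices to check $y=1$. Note that $\Delta p=\Delta q$ implies $\Delta(pq)^2=(\bar p+\bar q)^2\Delta p\Delta q$.

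For logistic losses, $q=p+1$, and $\bar p+\bar q$ ranges over $(-1,1)$. Hence $\kappa_i=1/4$.

For squared hinge losses and scores in $[-1,1]$, we have $p=2s-2$ and $q=2s+2$, so the best constant on this interval is $4$. Clipping scores to $[-1,1]$ preserves $pq$ and does not increase $|\Delta p|$ or $|\Delta q|$. The same constant therefore works on $\mathbb R$.

For exponential losses, $pq=-1$, so $\kappa_i=0$. Strictly convex regularizers then suffice, however weak they are.

## 7 Conclusion

Convexity and distinct monotonicity do not make the equilibrium of a prediction game unique, and the main theorem of [1] cannot be proved as stated. The amended theorem of [2] follows from the optimality conditions, the product rule, and one completed square. For a separable adversary, the original conclusion holds when $\lambda_{+1}\lambda_{-1}\ge\sum_i\kappa_i$, and no smaller threshold works for all such games.

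## Appendix

Both proofs use a converse of Lemma 1.

**Lemma 2.** *Let two pairs of actions satisfy Inequality 5 with $\lambda_{+1},\lambda_{-1}>0$. Then both are equilibria for suitable action spaces and quadratic regularizers with Hessians $\lambda_v\mathbf I$. If Inequality 6 also holds, the adversary can be chosen separable.*

*Proof.* Let $u,\tilde u$ be the two actions of player $v$, and let $\gamma,\tilde\gamma$ be the gradients of that player's total loss at the two pairs. Take the segment between $u$ and $\tilde u$ as action space, and set

$$\Omega_v(b)=\tfrac{\lambda_v}2\|b-u\|^2-\gamma^{\mathsf T}b.$$

At the first pair, the player's cost has gradient zero. At the second, its derivative in the only feasible direction $\Delta u$ is $-\Delta\gamma^{\mathsf T}\Delta u-\lambda_v\|\Delta u\|^2\ge0$. By convexity, both actions are best responses. Under Inequality 6, apply this construction to each $\mathbf z_i$ separately. $\square$

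**Proof of Theorem 4.** Since Inequality 10 fails, we can choose $K_i\ge0$ with $\sum_iK_i>\lambda_{+1}$ such that, for each $i$, either $K_i=0$ or $\lambda_{-1}K_i<\kappa_i$. We specify two pairs of actions by their means and differences. For a large $T>0$, let

$$\bar{\mathbf w}=(0,T^2),\qquad\Delta\mathbf w=(T,0).$$

If $K_i=0$, let $\mathbf z_i=\tilde{\mathbf z}_i=\mathbf 0$, so that $L_i=M_i=0$.

Now let $K_i>0$, and drop the index. By the definition of $\kappa$, there are scores $s>\tilde s$ for which $D=\Delta(pq)$ satisfies $D^2>4\lambda_{-1}K\Delta p\Delta q\ge0$. The infimum of $K\Delta q/t+t\Delta p$ over $t>0$ is $2\sqrt{K\Delta p\Delta q}$. Hence some $t>0$ satisfies

$$\lambda_{-1}(K\Delta q/t+t\Delta p)^2<D^2.$$

The linear system

$$\bar p\,\eta-\Delta p\,\nu=-K,\qquad\bar q\,\eta+\Delta q\,\nu=-t^2$$

has determinant $D\ne0$. Its solution has $\eta=-(K\Delta q+t^2\Delta p)/D$, and therefore $\lambda_{-1}\eta^2<t^2$. None of these numbers depends on $T$. Set

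$$\Delta\mathbf z=(T\eta,\ \nu),\qquad\bar{\mathbf z}=\Big(\frac{\Delta s}T-T\nu,\ \ \frac{\bar s}{T^2}-\frac\eta4\Big).$$

Then $d=T^2\eta$. The two resulting scores have difference $\Delta s$ by Equation 4, and mean $\bar{\mathbf w}^{\mathsf T}\bar{\mathbf z}+d/4=\bar s$. So they are $s$ and $\tilde s$. Equations 2 and 3 give

$$L=\Delta p\Delta s-KT^2,\qquad M+\lambda_{-1}\|\Delta\mathbf z\|^2=\lambda_{-1}\nu^2-(t^2-\lambda_{-1}\eta^2)T^2.$$

For large $T$, Inequality 6 thus holds for every $i$. Because $\sum_iK_i>\lambda_{+1}$, Inequality 5 holds as well. Lemma 2 supplies the game. $\square$

**Proof of Theorem 5.** Suppose that such an $r$ exists, and take two equilibria. If $r=1$, all $L_i$ vanish. If $r=0$, all $M_i$ vanish. If $0<r<1$, then for each label both slopes are constant, because they are nondecreasing and a positive combination of them is zero. In that case $L_i=p_id_i$ and $M_i=q_id_i$.

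In all three cases, $r\sum_iL_i+(1-r)\sum_iM_i=0$. By Lemma 1, $\Delta\mathbf w=\mathbf 0$ or $\Delta\mathbf Z=\mathbf 0$. Since best responses are unique, the equilibria coincide.

Conversely, suppose that no such $r$ exists. The vectors $(\ell'_{+1}(s,y),\ell'_{-1}(s,y))$ have coordinates with nonpositive product. If they all lay on one line through the origin, they would have a common nonnegative normal $(r,1-r)$. Hence there are $(s_1,y_1)$ and $(s_2,y_2)$ whose slope vectors $(p_1,q_1)$ and $(p_2,q_2)$ are linearly independent. Choose $d_1,d_2$ with

$$p_1d_1+p_2d_2=q_1d_1+q_2d_2=-1.$$

For $m=n=2$, let

$$\mathbf w=(1,0),\quad\tilde{\mathbf w}=(0,1),\quad\mathbf z_i=(s_i,s_i),\quad\tilde{\mathbf z}_i=(s_i-d_i,s_i).$$

Both pairs give instance $i$ the score $s_i$, and $\Delta\mathbf w^{\mathsf T}\Delta\mathbf z_i=d_i$. Therefore $\sum_iL_i=\sum_iM_i=-1$. Inequality 5 holds for small positive $\lambda_v$, and Lemma 2 gives a game with two equilibria. $\square$
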